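# ADAPTIVE GENERALIZED THRESHOLDING FOR SPARSE LEAST SQUARES WITH ILL-CONDITIONED MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $A\in\mathbb R^{m\times N}$ and $b$, we seek a sparse $x$ whose squared residual is within $\varepsilon$ of the best attainable with $k$ nonzeros. The best general algorithms return $O(\kappa k)$ nonzeros, where $\kappa$ is a restricted condition number. We show that the $p=0$ functional of Voronin and Chartrand, used with an adaptive threshold and a pruning step, gives fewer than $n+192k\rho^2/\phi^2$ nonzeros. Here $\phi>0$ is a lower bound for $A$ on suitably sparse or compressible vectors, and $\rho\ge\phi$ only has to bound the *second smallest* singular value of each $n$-column submatrix.

As a consequence, let $A=KW$, with $K$ fixed and $W$ Gaussian or random orthogonal. With high probability, $O(k\log(eN/k))$ nonzeros then suffice for every $b$, whatever the singular values of $K$. In exact arithmetic, the method needs $O(\log^2(2\|b\|_2^2/\varepsilon))$ convex quadratic programs, together with small eigenvalue problems.

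*Index Terms*— inverse problems, sparse approximation, thresholding, non-convex penalties, ill-conditioning

## 1. INTRODUCTION

A sparse solution of a linear inverse problem should explain the data $b\in\mathbb R^m$ with few columns of $A\in\mathbb R^{m\times N}$. The natural benchmark is
$$e_k(b)=\min_{\|w\|_0\le k}\|Aw-b\|,\qquad 1\le k\le N,$$
where $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts nonzeros. Computing $e_k(b)$ is NP-hard [1]. One therefore allows more than $k$ nonzeros, and asks how many an efficient method needs to reach
$$\|Ax-b\|^2\le e_k(b)^2+\varepsilon. \tag{1}$$

The known answers depend on the restricted condition number $\kappa$, the ratio of the largest to the smallest value of $\|Ah\|^2$ over sparse unit vectors. Iterative hard thresholding uses $O(\kappa^2k)$ nonzeros [2], and refined methods use $O(\kappa k)$ [3, 4, 5]. Under a small-set expansion hypothesis, no smaller power of $\kappa$ is possible [6].

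These bounds say little about inverse problems with decaying singular values, where $\kappa k$ easily exceeds $m$. Preconditioning does not by itself settle the matter, since it changes the residual in (1).

Voronin and Chartrand [7] introduced an iteration based on a family of continuous thresholding functions with non-convex penalties. They scale $A$ by its largest singular value. In this paper, we use their functional with $p=0$ and a scale that can be much smaller. For $n\ge2$, let
$$\rho_n(A)=\max_{|T|=n}\sigma_{n-1}(A_T),$$
where $A_T$ consists of the columns indexed by $T$, and $\sigma_1\ge\dots\ge\sigma_n\ge0$ are its singular values. We set $\rho_n=0$ if $n>N$.

Our main theorem reaches (1) with fewer than
$$n+192\,k\,\rho^2/\phi^2$$
nonzeros, provided $\rho\ge\max\{\rho_n(A),\phi\}$ and $A$ satisfies one of the two restricted lower bounds with constant $\phi$ stated in Sec. 3. The choice $n=2$ gives the $O(\kappa k)$ bound. Increasing $n$ removes large singular values from the ratio at an additive cost.

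For matrices with random right singular vectors, this removes all dependence on the spectrum. With high probability, $O(k\log(eN/k))$ nonzeros suffice for all $b$ simultaneously, although $\kappa$ can be arbitrarily large.

Sec. 2 collects the properties of the thresholding function. Sec. 3 gives the algorithm and its analysis, and Sec. 4 applies it to ill-conditioned matrices. We assume exact arithmetic and make no attempt to optimize constants.

## 2. THE THRESHOLDING FUNCTION

For $p=0$ and $\tau=\lambda^2$, the thresholding function of [7] is the non-negative garrote [8]:
$$R_\lambda(z)=\operatorname{sgn}(z)\max\{0,\,|z|-\lambda^2/|z|\},\qquad R_\lambda(0)=0.$$
Its penalty, written $\tau g_{\tau,0}$ in [7], is
$$P_\lambda(t)=\lambda^2\int_0^{|t|/\lambda}q(u)\,du,\qquad q(u)=\frac{\sqrt{u^2+4}-u}{2}.$$
We use two continuous substitutes for the number of nonzeros:
$$\nu_\lambda(x)=\sum_i\frac{|x_i|}{\lambda}\,q\Big(\frac{|x_i|}{\lambda}\Big),\qquad c_\lambda(x)=\sum_i\min\Big\{1,\frac{|x_i|}{\lambda}\Big\}.$$

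**Lemma 2.1.** *On $[0,\infty)$ we have $0<q\le1$ and $-\frac12\le q'<0$. On $[0,1]$ we have $q'<-\frac14$. The function $uq(u)$ increases from $0$ to $1$, and $c_\lambda(x)\le2\nu_\lambda(x)$.*

*Proof.* We have $q(0)=1$. The derivative $q'(u)=\frac12\big(u/\sqrt{u^2+4}-1\big)$ is negative and increasing, with $q'(0)=-\frac12$ and $q'(1)<-\frac14$. The identity $uq=1-q^2$ gives the claim about $uq$. Since $q(1)>\frac12$, it follows that $uq(u)\ge\frac12\min\{1,u\}$. □

This lemma explains the choice $p=0$. For general $p$, the analogue of $uq(u)$ behaves like $u^p$ at infinity. Only for $p=0$ does every large coefficient count as about one.

Shorter steps for the same penalty are also explicit. Let $S_\theta$ denote soft thresholding. For $0<\mu\le1$, put
$$R_\lambda^\mu(v)=\operatorname{sgn}(v)\,R_\lambda\Big(\tfrac12\big(|v|+\sqrt{v^2+4(1-\mu)\lambda^2}\big)\Big),$$
so that $R^1_\lambda=R_\lambda$.

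**Lemma 2.2.** *For $\theta\ge0$, the function $y\mapsto(y-v)^2+2\mu P_\lambda(y)+2\theta|y|$ is strictly convex, with minimizer $R^\mu_\lambda(S_\theta(v))$.*

*Proof.* Strict convexity follows from $q'\ge-\frac12$. By symmetry, let $v\ge0$. The minimizer is $0$ if $v-\theta\le\mu\lambda$, in agreement with the formula.

Otherwise, it solves $y+\mu\lambda q(y/\lambda)=v-\theta$. Write $y=z-\lambda^2/z$ with $z>\lambda$, so that $\lambda q(y/\lambda)=\lambda^2/z$. The equation becomes $z-(1-\mu)\lambda^2/z=v-\theta$, and solving for $z$ gives the formula. □

## 3. THE ADAPTIVE THRESHOLDING ALGORITHM

Throughout this section, fix integers $k\ge1$ and $n\ge2$, and numbers $\phi>0$ and $\rho\ge\max\{\rho_n(A),\phi\}$. Set
$$\gamma=4\rho^2,\qquad s=64k\rho^2/\phi^2.$$
Thus $s\ge64k$ and $\phi^2=16\gamma k/s$. We assume **at least one** of the following:

**(a)** $\|Ah\|\ge\phi\|h\|$ whenever $\|h\|_0\le n+4s$.

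**(b)** $\|Ah\|\ge\phi\|h\|$ whenever $\|h\|_1\le4\sqrt s\,\|h\|$.

Condition (b) does not involve $n$, which will be essential in Sec. 4. Our functional is
$$F_\lambda(x)=\|Ax-b\|^2+2\gamma\sum_iP_\lambda(x_i).$$
Up to the factor $\gamma$, this is the functional of [7] for the data $(A,b)/\sqrt\gamma$.

We first show that small coefficients can be removed without increasing $F_\lambda$.

**Lemma 3.1 (Pruning).** *From any $y$, at most $N$ moves produce $y'$ with*
$$F_\lambda(y')\le F_\lambda(y),\qquad \|y'\|_0<n+c_\lambda(y).$$
*Each move uses one $n\times n$ symmetric eigenvalue problem.*

*Proof.* Call an entry small if $0<|y_i|<\lambda$. Suppose $T$ indexes $n$ small entries. Consider the plane spanned by right singular vectors of $A_T$ for its two smallest singular values. It contains a unit vector $v$ with $\sum_{i\in T}\operatorname{sgn}(y_i)v_i=0$. Extended by zero, this vector satisfies $\|Av\|\le\rho$.

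The conditions
$$0\le\operatorname{sgn}(y_i)(y_i+tv_i)\le\lambda,\qquad i\in T,$$
define a compact interval of $t$ with $0$ in its interior. The quantity $c_\lambda(y+tv)$ is constant on this interval. In its interior, Lemma 2.1 gives
$$\frac{d^2}{dt^2}F_\lambda(y+tv)<2\rho^2-\frac\gamma2=0. \tag{2}$$

Moving to the better endpoint therefore lowers $F_\lambda$, preserves $c_\lambda$, and reduces the number of small entries. We repeat until fewer than $n$ remain. Each other nonzero entry contributes $1$ to $c_\lambda$. □

Next we compare a point $x$ with an arbitrary $k$-sparse vector. Since $P_\lambda$ is concave on $[0,\infty)$, the convex function
$$M(y,x)=\|Ay-b\|^2+2\gamma\sum_i\Big[P_\lambda(x_i)+\lambda q\Big(\frac{|x_i|}\lambda\Big)(|y_i|-|x_i|)\Big]$$
satisfies $M(y,x)\ge F_\lambda(y)$ and $M(x,x)=F_\lambda(x)$. We write $U=\{i:|x_i|\ge\lambda\}$, so that
$$c_\lambda(x)=|U|+\|x_{U^c}\|_1/\lambda. \tag{3}$$

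**Lemma 3.2.** *Let $\|x\|_0\le n+3s$, $\nu_\lambda(x)\le s$ and $\|w\|_0\le k$. Put*
$$h=w-x,\qquad \eta=\frac{\sqrt k\,\|h\|}{\lambda s},\qquad \Delta=\|Aw-b\|^2-\|Ax-b\|^2.$$
*Then*
$$\|Ah\|^2\ge\phi^2\big(\|h\|^2-\lambda^2s\big), \tag{4}$$
*and for $0\le t\le\frac12$,*
$$M(x+th,x)-F_\lambda(x)\le t\Big[\Delta+\gamma\lambda^2\Big(\frac s2-2\nu_\lambda(x)-4s\eta^2\Big)\Big]. \tag{5}$$

*Proof.* Under (a), inequality (4) follows from $\|h\|_0\le n+4s$. Under (b), we may assume $\|h\|>\lambda\sqrt s$, since (4) is trivial otherwise. Lemma 2.1 gives $c_\lambda(x)\le2s$, so by (3),
$$\|h\|_1\le\sqrt{|U|+k}\,\|h\|+\|x_{U^c}\|_1\le\sqrt{3s}\,\|h\|+2\lambda s\le4\sqrt s\,\|h\|.$$
Thus (b) applies, and (4) follows. Using $\phi^2=16\gamma k/s$, we rewrite it as
$$\|Ah\|^2\ge16\gamma\lambda^2(s\eta^2-k).$$

The change in the quadratic part of $M$ is
$$t\Delta-t(1-t)\|Ah\|^2\le t\Delta-\tfrac t2\|Ah\|^2\le t\big[\Delta+8\gamma\lambda^2(k-s\eta^2)\big].$$

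Off the support of $w$, each $|x_i|$ is multiplied by $1-t$. These indices contribute at least $\nu_\lambda(x)-k$ to $\nu_\lambda(x)$. On the support of $w$, each $|x_i|$ increases by at most $t|h_i|$, and $q\le1$. Hence the penalty part of $M$ changes by at most
$$2\gamma t\big[\lambda\sqrt k\,\|h\|-\lambda^2(\nu_\lambda(x)-k)\big]=2\gamma t\lambda^2\big[s\eta+k-\nu_\lambda(x)\big].$$

The total change is at most
$$t\big[\Delta+\gamma\lambda^2\big(10k+2s\eta-8s\eta^2-2\nu_\lambda(x)\big)\big].$$
Now (5) follows from $10k\le s/4$ and $2\eta-4\eta^2\le\frac14$. □

The two lemmas identify local minimizers that solve our problem.

**Proposition 3.3.** *Every local minimizer $x$ of $F_\lambda$ with $s/4\le\nu_\lambda(x)\le s$ satisfies $\|x\|_0<n+2s$ and $\|Ax-b\|\le e_k(b)$.*

*Proof.* By (2), $x$ has fewer than $n$ small entries. Hence $\|x\|_0<n+c_\lambda(x)\le n+2s$. For any $k$-sparse $w$ and small $t>0$, the left side of (5) is nonnegative, because $M$ majorizes $F_\lambda$. Since $\nu_\lambda(x)\ge s/4$, this forces $\Delta\ge0$. □

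Such a minimizer need not exist for a given $\lambda$, so we let the threshold move with the iterate. Fix a target residual $\delta\ge0$, and put
$$f(x)=\|Ax-b\|^2-\delta^2.$$
When $f(x)>0$, define $\lambda(x)>0$ by
$$\frac{f(x)}{\gamma\lambda^2}+\nu_\lambda(x)=s. \tag{6}$$
The left side decreases strictly from $\infty$ to $0$ as $\lambda$ increases, so the solution is unique.

With $\lambda=\lambda(x)$, we take a step within the convex set
$$\Omega=\{y:\ \|y_{U^c}\|_1\le\|x_{U^c}\|_1+\lambda s\}.$$
For a fixed $L\ge0$, we call $y\in\Omega$ an *$L$-step* if
$$F_\lambda(y)\le\min_{y'\in\Omega}\big\{M(y',x)+L\|y'-x\|^2\big\}. \tag{7}$$
There are two convenient ways to obtain one.

*Quadratic programming.* Minimize $M(\cdot,x)$ over $\Omega$. This is a convex quadratic program, and it gives a $0$-step.

*Thresholding.* Take $L=\max\{\|A\|^2,\gamma\}$, and minimize over $\Omega$ the surrogate used in [7]:
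$$F_\lambda(y)-\|A(y-x)\|^2+L\|y-x\|^2.$$
It lies between $F_\lambda(y)$ and $M(y,x)+L\|y-x\|^2$, so its minimizer is an $L$-step. Up to a constant, it equals $L\|y-v\|^2+2\gamma\sum_iP_\lambda(y_i)$, where $v=x+A^T(b-Ax)/L$. By Lemma 2.2 and Lagrange duality, the minimizer is
$$y_i=R_\lambda^{\gamma/L}(v_i)\quad(i\in U),\qquad y_i=R_\lambda^{\gamma/L}(S_\theta(v_i))\quad(i\notin U),$$
with the smallest $\theta\ge0$ for which $y\in\Omega$. When $L=\gamma=1$ and $\theta=0$, this is the iteration of [7].

Starting from $x^0=0$, and as long as $f(x^j)>0$, we set $\lambda_j=\lambda(x^j)$, take an $L$-step, and prune it at threshold $\lambda_j$ to obtain $x^{j+1}$. We can now state the main result.

**Theorem 3.4.** *Under the assumptions of this section, for every $b$ and $\delta$, all iterates satisfy*
$$\|x^j\|_0<n+3s=n+192k\rho^2/\phi^2.$$
*If $e_k(b)\le\delta<\|b\|$, they also satisfy*
$$\|Ax^j-b\|^2-\delta^2\le e^{-jt_0/2}\big(\|b\|^2-\delta^2\big),\qquad t_0=\min\Big\{\frac12,\frac{\phi^2}{8L}\Big\}.$$
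*For quadratic programming steps, $t_0=\frac12$.*

*Proof.* Let $x=x^j$ and $\lambda=\lambda_j$. By (6), $\nu_\lambda(x)\le s$. By (3), every $y\in\Omega$ satisfies
$$c_\lambda(y)\le|U|+\|y_{U^c}\|_1/\lambda\le c_\lambda(x)+s\le3s.$$
Lemma 3.1 gives the sparsity bound.

Now let $w$ attain $e_k(b)\le\delta$, and use the notation of Lemma 3.2. By (6),
$$\Delta\le-f(x)=-\gamma\lambda^2\big(s-\nu_\lambda(x)\big).$$
The bracket in (5) is therefore at most $-\gamma\lambda^2s(\frac12+4\eta^2)$.

Choose $t=\min\{t_0,1/\eta\}$. Passing from $x$ to $x+th$ raises the $\ell_1$ norm on $U^c$ by at most $t\sqrt k\,\|h\|=t\eta\lambda s\le\lambda s$. Thus $x+th\in\Omega$. Also,
$$Lt\|h\|^2\le\phi^2\|h\|^2/8=2\gamma\lambda^2s\eta^2.$$
Combining (5), (7) and Lemma 3.1, we obtain
$$F_\lambda(x^{j+1})-F_\lambda(x^j)\le-\gamma\lambda^2s\,t\big(\tfrac12+2\eta^2\big)\le-\tfrac12\gamma\lambda^2st_0. \tag{8}$$
The last inequality is immediate if $t=t_0$. Otherwise $\eta>2$, and $2t\eta^2=2\eta>4$.

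To compare different thresholds, we introduce the potential
$$J(x,\lambda)=\frac{F_\lambda(x)-\delta^2}{2\gamma\lambda^2}+s\log\lambda=\frac{f(x)}{2\gamma\lambda^2}+\sum_iP_1\Big(\frac{x_i}\lambda\Big)+s\log\lambda.$$
It satisfies
$$\lambda\,\partial_\lambda J=s-\frac{f(x)}{\gamma\lambda^2}-\nu_\lambda(x).$$
When $f(x)>0$, the rule (6) therefore selects the minimizer of $J(x,\cdot)$. Denote the minimum by $J_*(x)$. By (8), whenever $f(x^{j+1})>0$,
$$J_*(x^{j+1})\le J(x^{j+1},\lambda_j)\le J_*(x^j)-st_0/4.$$

Dropping the nonnegative penalty from $J$ and minimizing over $\lambda$ gives
$$J_*(x)\ge\frac s2+\frac s2\log\frac{f(x)}{\gamma s},$$
with equality at $x=0$. Hence, whenever $f(x^j)>0$,
$$\frac s2\log\frac{f(x^j)}{f(0)}\le J_*(x^j)-J_*(0)\le-\frac{jst_0}4.$$
This is the stated estimate, which is trivial if $f(x^j)\le0$. □

The method is summarized below.

**Algorithm 1: Adaptive Thresholding with Pruning**

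**Input:** $A$, $b$, parameters $n,\rho,s,L$, target $\delta$, tolerance $\varepsilon>0$.

**Output:** On termination, $x$ with $\|x\|_0<n+3s$ and $\|Ax-b\|^2\le\delta^2+\varepsilon$.

```
x = 0;  γ = 4ρ²;
while ||Ax − b||² > δ² + ε do
    solve (6) for λ;
    compute an L-step y from x;
    x = y pruned as in Lemma 3.1;
end
```

The value of $e_k(b)$ need not be known.

**Corollary 3.5.** *Under the same assumptions, let $0<\varepsilon<\|b\|^2$. A vector satisfying (1), with fewer than $n+192k\rho^2/\phi^2$ nonzeros, can be found in $O(\log^2(2\|b\|^2/\varepsilon))$ iterations with quadratic programming steps.*

*Proof.* Bisect on $\delta^2\in[0,\|b\|^2]$. For each trial value, run Algorithm 1 with tolerance $\varepsilon/2$ for at most $\lceil4\log(2\|b\|^2/\varepsilon)\rceil$ iterations. Move the upper endpoint to $\delta^2$ if the run terminates, and the lower endpoint otherwise.

By Theorem 3.4, the lower endpoint never exceeds $e_k(b)^2$. At the upper endpoint we always hold a valid output, initially $x=0$. Stop when the interval has length at most $\varepsilon/2$. □

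The same iteration reconstructs a sparse signal from data with an unknown noise level.

**Proposition 3.6.** *Under the same assumptions, let $b=Aw+\xi$ with $\|w\|_0\le k$. Run the iteration with $f(x)=\|Ax-b\|^2+\varepsilon$ for $j>(4/t_0)\log(1+\|b\|^2/\varepsilon)$ steps. The iterate $x$ with the smallest threshold satisfies*
$$\|x-w\|^2\le10\big(\|\xi\|^2+\varepsilon\big)/\phi^2.$$

*Proof.* Put $\Theta=\|\xi\|^2+\varepsilon$, and replace $\delta^2$ by $-\varepsilon$ in $J$. Suppose $\gamma\lambda^2s\ge4\Theta$ at every iterate. Then $\Delta=\Theta-f(x)$, and the bracket in (5) is at most $-\gamma\lambda^2s(\frac14+4\eta^2)$. The proof of Theorem 3.4 gives $f(x^j)\le e^{-jt_0/4}f(0)<\varepsilon$, which is impossible.

At the smallest threshold, therefore, $f(x)\le\gamma\lambda^2s<4\Theta$. It follows that $\|A(x-w)\|\le3\sqrt\Theta$. By (4),
$$\|x-w\|^2\le9\Theta/\phi^2+4\Theta/\gamma\le10\Theta/\phi^2.\qquad\square$$

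## 4. RESULTS FOR ILL-CONDITIONED MATRICES

We begin with a bound in terms of the spectrum alone.

**Corollary 4.1.** *Let $A$ have full column rank, with singular values $\sigma_1\ge\dots\ge\sigma_N>0$. For any $0\le r<N$, Corollary 3.5 gives (1) with fewer than*
$$r+2+192k\,\sigma_{r+1}^2/\sigma_N^2$$
*nonzeros.*

*Proof.* Deleting columns does not increase singular values, so $\rho_{r+2}(A)\le\sigma_{r+1}$. Condition (a) holds with $\phi=\sigma_N$. □

Each outlying large singular value thus costs one extra coefficient, however large it is. For underdetermined systems, we use the following version.

**Lemma 4.2.** *There is an absolute constant $C_0$ with the following property. Suppose*
$$A^TA=B^TB+H,\qquad H\succeq0,\qquad \operatorname{rank}H\le r,$$
*and that, for some $E>0$,*
$$\tfrac12E\|h\|^2\le\|Bh\|^2\le\tfrac32E\|h\|^2\quad\text{whenever }\|h\|_0\le C_0k. \tag{9}$$
*Then the assumptions of Sec. 3 hold with $n=2r+2$, $\rho^2=3E$ and $\phi^2=E/4$. In particular, (1) is reached with $2r+O(k)$ nonzeros.*

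*Proof.* Let $|T|=2r+2$. The vectors supported on $T$ and annihilated by $H$ form a space $V$ of dimension at least $r+2$. On $V$, the quadratic forms $\|Ah\|^2$ and $\|Bh\|^2$ agree. Their trace on $V$ is at most
$$\operatorname{tr}(B_T^TB_T)\le\tfrac32E(2r+2)=3E(r+1).$$
The second smallest eigenvalue on $V$ is therefore at most $3E$. By the min-max principle, $\sigma_{n-1}(A_T)^2\le3E$.

Here $s=768k$. Take $C_0=1600\cdot768$ and $\ell=C_0k=1600s$. Let $\|h\|_1\le4\sqrt s\,\|h\|$. Split $h$ into blocks $h_0,h_1,\dots$ of $\ell$ entries in decreasing order of magnitude, the last block possibly shorter. Then
$$\sum_{i\ge1}\|h_i\|\le\|h\|_1/\sqrt\ell\le\|h\|/10.$$
By (9),
$$\|Ah\|\ge\|Bh\|\ge\Big(\tfrac9{10}\sqrt{E/2}-\tfrac1{10}\sqrt{3E/2}\Big)\|h\|\ge\tfrac12\sqrt E\,\|h\|.$$
This is condition (b). □

The algorithm uses $r$ and $E$, but does not need $B$ or $H$. The lemma covers, for example, a restricted isometry matrix with $r$ arbitrary rows of any size appended. It also allows us to treat every spectrum at once.

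**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Fix any $K\in\mathbb R^{m\times d}$ and $1\le k\le N$. Let $A=KW$, where $W\in\mathbb R^{d\times N}$ has independent standard Gaussian entries, or $d=N$ and $W$ is a uniformly random orthogonal matrix.*

*With probability at least $1-(k/(eN))^k$, the following holds for all $b$ and all $0<\varepsilon<\|b\|^2$. One can compute $x$ with*
$$\|x\|_0\le Ck\log(eN/k),\qquad \|Ax-b\|^2\le e_k(b)^2+\varepsilon,$$
*using either one least squares solve or $O(\log^2(2\|b\|^2/\varepsilon))$ iterations of Algorithm 1 with quadratic programming steps. The parameters depend only on $K$, $k$, $N$ and the choice of ensemble. The constant in the iteration count is absolute.*

*Proof.* Let $r=\lceil C_1k\log(eN/k)\rceil$, with $C_1$ a large absolute constant. If $\operatorname{rank}K<r$, least squares on a column basis of $A$ gives the smallest possible residual with fewer than $r$ nonzeros. We therefore assume $\operatorname{rank}K\ge r$.

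In the orthogonal case, replace $(K,W)$ by $(K/\sqrt N,\sqrt N\,W)$. The hypotheses of Lemma 4.2 involve only $A^TA$, and the law of $W$ is invariant under left multiplication by orthogonal matrices. We may thus assume
$$K^TK=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2),\qquad \sigma_1\ge\dots\ge\sigma_d\ge\sigma_{d+1}=0.$$

Let $W_j$ consist of the first $j$ rows of $W$. In both ensembles, for fixed $h\neq0$ and $0<u<1$,
$$\mathbb P\Big(\big|\,j^{-1}\|W_jh\|^2-\|h\|^2\big|\ge u\|h\|^2\Big)\le2e^{-cu^2j}$$
with an absolute constant $c>0$ [9, 10]. By [9, Thm. 9.11], this concentration implies a restricted isometry bound. For $C_1$ large and each $r\le j\le d$, with probability at least $1-2e^{-c'j}$,
$$\tfrac12j\|h\|^2\le\|W_jh\|^2\le\tfrac32j\|h\|^2\quad\text{whenever }\|h\|_0\le C_0k. \tag{10}$$
After enlarging $C_1$, the sum of these failure probabilities is at most $(k/(eN))^k$. Assume that (10) holds for all such $j$. This event does not depend on $b$.

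Now clip the singular values at $\sigma_r$:
$$B=\operatorname{diag}\big(\min\{\sigma_i,\sigma_r\}\big)W,\qquad E=\sum_{i=1}^d\min\{\sigma_i,\sigma_r\}^2>0.$$
Then $A^TA-B^TB$ is positive semidefinite and has rank less than $r$. Summation by parts gives
$$\|Bh\|^2=\sum_{j=r}^d(\sigma_j^2-\sigma_{j+1}^2)\|W_jh\|^2,\qquad E=\sum_{j=r}^d(\sigma_j^2-\sigma_{j+1}^2)\,j.$$
The weights are nonnegative, so (10) implies (9). Lemma 4.2 and Corollary 3.5 complete the proof. □

The logarithm is the familiar one from compressive sensing. Suppose a method reached (1) with at most $\ell$ nonzeros for every $K$ and $b$. Take $K=I_m$ with $m=\ell+k\le N$, and $b=Ww$ with $w$ being $k$-sparse. Any $m$ Gaussian columns are almost surely independent, so the output tends to $w$ as $\varepsilon\to0$. An efficient method with $\ell=o(k\log(eN/k))$ would thus recover all real $k$-sparse vectors from $o(k\log(eN/k))$ Gaussian measurements. We know of no such method, but we do not prove that none exists.

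Finally, ill-conditioning can defeat a standard algorithm as well as its bound. Orthogonal matching pursuit (OMP) repeatedly selects the column having the largest absolute inner product with the residual, and then refits by least squares.

**Proposition 4.4.** *Let $W$ be an $m\times N$ Gaussian matrix with $m<N$. Fix $w\ne0$, and put $K=\operatorname{diag}(t,t^2,\dots,t^m)$, $A=KW$ and $b=Aw$. With probability at least $1-m/N$, for all sufficiently small $t>0$, OMP applied to $A$ has a nonzero residual after $m-1$ steps.*

*Proof.* Let $I$ index $j<m$ columns of $W$. For $y\in\mathbb R^m$, subtract the combination of these columns that cancels the first $j$ entries of $y$. Let $\beta_I(y)$ be entry $j+1$ of the result.

As $t\to0$, the span of the columns of $A_I$ tends to that of the first $j$ coordinate vectors. The component of $Ky$ orthogonal to this span is therefore
$$t^{j+1}\big(\beta_I(y)\,\mathbf e_{j+1}+o(1)\big).$$
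Almost surely, $\beta_I(Ww)\ne0$ for every $I$ that omits a point of the support of $w$. For such $I$ and small $t$, the residual is nonzero. OMP then selects the almost surely unique $i$ maximizing $|\beta_I(W\mathbf e_i)|$.

This selection rule does not involve $w$, and it treats the columns symmetrically. A fixed index in the support of $w$ is among its first $m-1$ choices with probability $(m-1)/N$. □

## 5. RELATION TO PRIOR WORK

The thresholding family and its surrogate are from [7]. The claims there about convergence to local minimizers were corrected in [11], and we do not use them. Our quadratic programming step is a constrained form of reweighted $\ell_1$ minimization [12]. Adjusting a penalty's scale to the iterate is familiar from reweighted least squares [13], and the joint minimization of $J$ resembles concomitant scale estimation [14].

The closest results are the $O(\kappa k)$ guarantees of Liu and Barber [3] and of Axiotis and Sviridenko [4, 5]. They apply to general smooth convex losses, and the latter two also adapt a regularizer during the run. For least squares, Theorem 3.4 replaces the upper restricted eigenvalue in these bounds by $\max\{\rho_n,\phi\}^2$, at the additive cost $n$. This is consistent with the hardness result [6], since the new ratio can be comparable to $\kappa$. To our knowledge, Theorem 4.3 is the first efficient guarantee of the form (1) with near-linear sparsity that holds, for random right singular vectors, uniformly over all spectra.

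Second-order conditions have been used to bound nonzero coefficients from below [15], and concavity gives finite support for local minimizers over continuous dictionaries [16]. Our pruning is an approximate Carathéodory reduction in the manner of iterated rounding [17]. Siegel and Xu [18] exploit near-dependence among columns to improve greedy approximation rates. Their error is measured against the $\ell_1$ norm of a competitor, whereas (1) has no such term.

Kasiviswanathan and Rudelson [19] prove restricted isometry for products like $KW$ when $K$ has large stable rank. Theorem 4.3 needs no such hypothesis. Clipping singular values is used for deconfounding in [20], and outlying covariance eigenvalues are treated in [21]. Both works bound statistical errors under a model for the data. Here clipping is used only to analyze the algorithm and set its parameters, and the guarantee concerns the original residual for every $b$.
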